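# Exact Regret Optimality of Sample Average Approximation for Data-Driven Newsvendor Problems: Sharp Constants in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Yuan, Zhou and Zhou (2024) proved that Sample Average Approximation (SAA) has regret $O(\ln T/\alpha+1/(\alpha\beta))$ on one-dimensional convex problems whose expected cost is $\alpha$-strongly convex within distance $\beta$ of the optimum. We find the exact constants of both terms and show that they are the same in every dimension. If the decision set has diameter $L$ and the subgradient at the optimum has variance at most $\sigma^2$, then the worst-case regret of SAA is, to leading order,
$$\frac{\sigma^2}{2\alpha}\ln\frac{\alpha^2\beta^2T}{\sigma^2}+\frac{\sigma^2L}{2\alpha\beta}.$$
No policy does better, even for the linear-cost newsvendor problem. Our upper bound holds for every horizon, allows nonsmooth costs and binding constraints, and involves the dimension only through a remainder that does not depend on $T$. The same analysis gives a two-sided formula for the regret of SAA on every convex Lipschitz instance. In one dimension, we also find the minimax regret under an arbitrary gradient growth condition up to universal constants, answering a question of Lyu et al., and we remove a logarithmic factor from their bound for unbounded demand.

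## 1. Introduction

A newsvendor chooses a stock level before seeing demand and pays for leftovers and for shortages. When the demand distribution is unknown, the simplest policy is SAA, which minimizes the average cost over past demands. Its regret over $T$ periods depends on the shape of the expected cost near the optimum.

Lin et al. (2022) studied linear costs when the demand density is bounded below near the optimal order. Lyu et al. (2024) generalized this assumption to $(\alpha,\beta)$-local strong convexity. For one-dimensional problems, their main theorem bounds the regret of SAA by
$$K_1+\frac{K_2}{\alpha\beta}+\frac{K_3\ln T}{\alpha}, \tag{1}$$
and they give a lower bound of the same order.

Three questions remain. The first is whether another policy can beat SAA by a substantial factor, since the constants in the two bounds are many orders of magnitude apart. The second is what happens with several products. Lyu et al. remark that an extension is possible, but their proof rests on the monotonicity of scalar derivatives, and some dependence on the dimension is unavoidable (Remark 2). The third, which they pose, is to find the regret under $(\alpha,\beta,\zeta)$-local gradient growth as a function of all parameters. We address all three.

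### 1.1 Our Contributions

Let $n$ be the dimension and $B$ the Lipschitz constant of the cost. With $\ln^+=\max\{\ln,0\}$, put
$$\tau=\frac{\alpha^2\beta^2T}{\sigma^2},\qquad \mathcal M=\frac{\sigma^2}{2\alpha}\ln^+\tau+\frac{\sigma^2L}{2\alpha\beta}. \tag{2}$$

**Table 1. Regret under local strong convexity.**

| | Setting | Lower bound | Upper bound for SAA |
|---|---|---|---|
| Lin et al. (2022) | $n=1$, linear cost | $\Omega(\frac1{\alpha\beta})$ | $O(\frac{\ln T}{\alpha\beta})$ |
| Lyu et al. (2024) | $n=1$, convex cost, interior optimum | $\Omega(\frac{\ln T}\alpha+\frac1{\alpha\beta})$ | $O(\frac{\ln T}\alpha+\frac1{\alpha\beta})$ |
| This paper (regime of Corollary 1) | any $n$, convex cost | $(1-o(1))\mathcal M$ | $(1+o(1))\mathcal M$ |

**Contribution I: a sharp upper bound in every dimension.** Theorem 1 replaces $K_3$ in (1) by $\sigma^2/2$ and $K_2$ by $(1+\varepsilon)\sigma^2L/2$. The remainder is of order $nBL$ up to logarithms, and this order is necessary. Theorem 2 gives a formula for the regret of SAA on an individual instance, with no curvature assumption.

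**Contribution II: an exact lower bound.** Theorem 3 shows that a single family of newsvendor problems forces every policy to pay both terms of $\mathcal M$ in full.

**Contribution III: general growth and unbounded demand.** Theorem 4 gives matching bounds for every growth profile in one dimension. Theorem 5 replaces boundedness by a variance condition.

### 1.2 Related Works

**SAA for inventory management.** Levi et al. (2007) gave sample complexity bounds for the newsvendor problem. Besbes and Mouchtaki (2023) computed its exact worst-case relative regret without curvature assumptions. Chen and Ma (2024) found the optimal exponent of the sample size for clustered demand distributions, using hard instances that change with the sample size. A cumulative lower bound needs instances that are hard at many sample sizes at once.

**Empirical risk minimization.** Feldman (2016) showed that SAA can require a number of samples linear in the dimension. Liu et al. (2018) gave fast rates under growth conditions, with the dimension in the leading term. Carmon et al. (2023) proved that $\tilde O(n/\epsilon+1/\epsilon^2)$ samples suffice for accuracy $\epsilon$. We borrow their idea of splitting the cost into a linear part and a nonnegative remainder and applying Bernstein's inequality to the remainder.

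**Local minimax theory.** For a fixed objective that is smooth at the optimum, the limiting distribution of SAA and the corresponding efficiency bound are known (Niemiro 1992, Duchi and Ruan 2021). They predict the coefficient $\sigma^2/(2\alpha)$, but say nothing about the second term of $\mathcal M$. Yang and Yuan (2026) obtain local minimax constants and rates for linear stochastic programs through a Gaussian model. Jiang and Pananjady (2026) show that SAA can be suboptimal in finite samples for smooth unconstrained problems with multiplicative noise. Zhu et al. (2016) describe the local oracle complexity of one-dimensional problems by a modulus of continuity. These works concern the error at a single sample size. Sharp cumulative constants for a two-point problem appear in the symmetric two-armed bandit (Kobzar and Kohn 2022).

### 1.3 Organization

Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds, and Section 5 gives the extensions. Section 6 concludes. The e-companion states the cited tools and contains the remaining proofs.

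## 2. Problem Formulations

Let $\mathcal X\subset\mathbb R^n$ be compact and convex with Euclidean diameter $L>0$. The expected cost is $C(x)=\mathbb E[c(x,D)]$. Fix a minimizer $x^*$ and write $\Delta(x)=C(x)-C(x^*)$.

In period $t$, a possibly randomized policy $\pi$ sees independent samples $d_1,\dots,d_t$ of $D$ and chooses $x_t^\pi\in\mathcal X$. Its regret is
$$\mathcal R^\pi(T)=\sum_{t=1}^T\mathbb E\,\Delta(x_t^\pi).$$
SAA chooses a minimizer $\hat x_t$ of $\hat C_t(x)=t^{-1}\sum_{i\le t}c(x,d_i)$, with any measurable rule for ties.

Subgradients are taken relative to $\mathcal X$: $v$ is a subgradient of $f$ at $x$ if $f(y)\ge f(x)+\langle v,y-x\rangle$ for all $y\in\mathcal X$. The letter $K$ denotes a universal constant that may change from line to line.

### 2.1 Local Convexity and Growth Conditions

**Definition 1 (Local strong convexity; Lyu et al. 2024).** For $\alpha>0$ and $0<\beta\le L$, the convex function $C$ is $(\alpha,\beta)$-locally strongly convex if $C(x)-\frac\alpha2\|x\|^2$ is convex on $\{x\in\mathcal X:\|x-x^*\|\le\beta\}$.

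The case $\beta=L$ is global strong convexity.

**Definition 2 (Gradient growth).** For a nondecreasing function $\psi\ge0$, $C$ has $\psi$-growth if every subgradient of $C$ at every $x\ne x^*$ has norm at least $\psi(\|x-x^*\|)$.

Under Definition 1, the slope of $C$ at distance $r$ along any segment leaving $x^*$ is at least $\alpha\min\{r,\beta\}$. Hence $C$ has $\psi$-growth with $\psi(r)=\alpha\min\{r,\beta\}$. Since this slope is at least $\alpha\beta r/L$, we also have
$$\Delta(x)\ge\frac{\alpha\beta}{2L}\|x-x^*\|^2\qquad(x\in\mathcal X). \tag{3}$$

## 3. Upper Bound of the SAA Method

**Assumption 1.** There are constants $B\ge\sigma>0$ such that:

1. Each $c(\cdot,d)$ is convex and $B$-Lipschitz, and each $c(x,D)$ is integrable.
2. There is a measurable subgradient $G(d)$ of $c(\cdot,d)$ at $x^*$ such that $G=G(D)$ satisfies
$$\|G\|\le B,\qquad \mathbb E\|G-\mathbb EG\|^2\le\sigma^2,\qquad \langle\mathbb EG,x-x^*\rangle\ge0\quad(x\in\mathcal X).$$

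Part 2 serves only to define $\sigma$, because part 1 implies it with $\sigma=B$. To see this, extend each cost to a convex $B$-Lipschitz function on $\mathbb R^n$. Then apply the optimality condition and interchange subdifferential and expectation (Bertsekas 1973).

**Theorem 1.** *Suppose Assumption 1 holds and $C$ is $(\alpha,\beta)$-locally strongly convex. For every $T\ge1$ and $\varepsilon\in(0,1]$,*
$$\mathcal R^{\rm SAA}(T)\le\frac{\sigma^2}{2\alpha}\ln^+\frac{\alpha^2\beta^2T}{\sigma^2}+(1+\varepsilon)\frac{\sigma^2L}{2\alpha\beta}+K\frac{nBL}{\varepsilon^3}\ln^2\frac{12nB}{\varepsilon\alpha\beta}.$$

**Remark 1 (Comparison with Lyu et al.).** Some point of $\mathcal X$ is at distance at least $L/2$ from $x^*$, so (3) gives $\alpha\beta\le4B$. Taking $n=1$, $\varepsilon=1$ and $\sigma=B$ therefore recovers the order of (1). We do not need their assumptions that $C$ is differentiable, that $x^*$ is interior, and that the empirical derivative at $\hat x_t$ is $O(t^{-1/2})$. With the value they give for their concentration constant, $K_3>10^5B^2$ and $K_2>10^5B^2L$.

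**Remark 2 (The dimension term is necessary).** We adapt the example of Feldman (2016). For large $n$, let $\mathcal W$ be a set of at least $e^{n/20}$ unit vectors with pairwise inner products at most $1/2$. Let $D=(V,\chi)$, where $V$ is a uniformly random subset of $\mathcal W$ and $\chi$ is an independent Bernoulli variable with mean $1/n$. On the unit ball, set
$$c(x,D)=\max_{w\in V}\left(\langle w,x\rangle-\tfrac12\right)^++\tfrac12\chi\|x\|^2,$$
where an empty maximum is zero. Then $B=L=\beta=2$, $\alpha=1/n$, $x^*=0$ and $G=0$.

For $t\le n/20$, with probability at least $1/2$, all $\chi_i$ vanish and some $w\in\mathcal W$ lies in no $V_i$. Such a $w$ has $\hat C_t(w)=0$ and $\Delta(w)\ge1/4$. So some SAA rule has regret $\Omega(n)$, although $\sigma$ can be taken arbitrarily small. The remainder in Theorem 1 is thus tight up to its logarithmic factor.

The second theorem describes a single instance. For $z\ne0$, let
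$$a(z)=\max_{x\in\mathcal X}\frac{\langle z,x-x^*\rangle}{\|z\|},\qquad p_z(r)=\min\{\Delta(x):x\in\mathcal X,\ \langle z,x-x^*\rangle\ge r\|z\|\},$$
and let $a(0)=0$. Thus $p_z(r)$ is the least cost of advancing a distance $r$ in direction $z$. On $[0,a(z)]$ it is nondecreasing, convex and lower semicontinuous, hence continuous, and $p_z(0)=0$. Let $g_z$ be its right derivative. With $Z\sim N(0,\operatorname{Cov}G)$, define
$$\mathcal G(T)=\mathbb E\int_0^{a(Z)}\min\left\{Tg_Z(r),\frac{\|Z\|^2}{g_Z(r)}\right\}dr.$$

**Theorem 2.** *Under Assumption 1 alone, for every $T\ge1$ and $\varepsilon\in(0,1]$,*
$$\left|\mathcal R^{\rm SAA}(T)-\mathcal G(T)\right|\le\varepsilon\,\mathcal G(T)+K\varepsilon^{-3}nBL\ln^2(eT).$$

### 3.1 Main Idea of the Regret Analysis: Gaussian Perturbation

Translate coordinates so that $x^*=0$, and define
$$\phi(x,d)=c(x,d)-c(0,d)-\langle G(d),x\rangle,$$
$$V_t=\mathbb EG-\frac1t\sum_{i\le t}G(d_i),\qquad \xi_t(x)=\frac1t\sum_{i\le t}\phi(x,d_i)-\mathbb E\phi(x,D).$$
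Then
$$\hat C_t(x)-\hat C_t(0)=\Delta(x)-\langle V_t,x\rangle+\xi_t(x). \tag{4}$$

We would like to drop $\xi_t$ and replace $V_t$ by $Z/\sqrt t$. However, where $C$ has no curvature, a small perturbation can move the minimizer a long way. We therefore work with the value function
$$M(s,v)=\max_{x\in\mathcal X}\{\langle v,x\rangle-s\Delta(x)\},$$
which is stable under both changes. We show that $\Delta(\hat x_t)$ lies, up to a small error, between two difference quotients of $M$ in $s$. In the Gaussian model, these quotients can be summed over time exactly.

### 3.2 Application to Newsvendor Problems

Consider $c(x,d)=h(x-d)^++b(d-x)^+$ with demand and decisions in $[0,L]$. We can choose $G\in[-b,h]$ with mean zero. Since $\mathbb E[(h-G)(G+b)]\ge0$, Assumption 1 holds with
$$B=\max\{h,b\},\qquad \sigma^2=hb. \tag{5}$$
If the demand density is at least $f_0$ near $x^*$, then $\alpha=(h+b)f_0$. The coefficient of $\ln T$ in Theorem 1 is then $hb/(2(h+b)f_0)$.

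For $n$ products sharing a compact convex capacity set, Assumption 1 holds with $\sigma^2=\sum_j(h_j+b_j)^2/4$. The demands may be correlated across products, and the capacity constraints may bind.

### 3.3 Proof of Theorems 1 and 2

We use two lemmas, proved in Section EC.2. The first bounds $\mathcal G$ independently of the dimension.

**Lemma 1.** *If $C$ has $\psi$-growth, then for every real $T>0$,*
$$\mathcal G(T)\le\Gamma_\psi(T):=\int_0^{L/2}\min\left\{\sigma\sqrt T,\frac{\sigma^2}{\psi(r)}\right\}dr.$$
*For $\psi(r)=\alpha\min\{r,\beta\}$, we have $\Gamma_\psi(T)\le\mathcal M$.*

The second controls the two approximation errors. Let $\ell_t=1+\ln t$. Set $\kappa=4B/(\alpha\beta)\ge1$ in the setting of Theorem 1. In the setting of Theorem 2, set $\kappa=\infty$ and read every minimum involving $\kappa$ as $1$.

**Lemma 2.** *For $\epsilon\in(0,1)$, let $Y=\sup_x\{|\xi_t(x)|-\epsilon\Delta(x)\}$. Then*
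$$\mathbb EY\le K\frac{nBL\ell_t}{\epsilon t}\min\left\{1,\frac{\kappa n\ell_t}{\epsilon^2t}\right\}.$$
*Moreover, for $s\ge1/2$,*
$$\left|\mathbb EM(s,V_t)-\mathbb EM(s,Z/\sqrt t)\right|\le K\frac{\sqrt nBL\ell_t}{t}\min\left\{1,\frac{\kappa\sigma}{B\sqrt t}\right\}.$$

**Step 1: the Gaussian model.** For $z\ne0$, the definition of $p_z$ gives
$$M(s,z)=\max_{0\le r\le a(z)}\{\|z\|r-sp_z(r)\}=\int_0^{a(z)}(\|z\|-sg_z(r))^+dr.$$
Define
$$\varrho(u)=\mathbb E\int_0^{a(Z)}g_Z(r)\,\mathbb I\left[\sqrt u\,g_Z(r)<\|Z\|\right]dr.$$
This function is nonincreasing. It is at most $BL$, because $p_z\le BL$. Since $a(z)$ and $g_z$ depend only on the direction of $z$, Tonelli's theorem gives, for $0<s_1<s_2$,
$$\mathbb EM(s_1,Z/\sqrt t)-\mathbb EM(s_2,Z/\sqrt t)=\int_{s_1}^{s_2}\varrho(s^2t)\,ds,\qquad \int_0^T\varrho(u)\,du=\mathcal G(T). \tag{6}$$

**Step 2: one period.** By (4) and the optimality of $\hat x_t$, every $x\in\mathcal X$ satisfies
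$$(1-\epsilon)\Delta(\hat x_t)-\langle V_t,\hat x_t\rangle\le(1+\epsilon)\Delta(x)-\langle V_t,x\rangle+2Y.$$
Minimize over $x$, and use $\langle V_t,\hat x_t\rangle\le M(s,V_t)+s\Delta(\hat x_t)$. For every $s>0$, this gives
$$(1-\epsilon-s)\Delta(\hat x_t)\le M(s,V_t)-M(1+\epsilon,V_t)+2Y.$$

Let $\eta\in(0,1/2]$ and $\epsilon=\eta^2$. Take $s=1-\eta$ and then $s=1+\eta$, so that the coefficient on the left is $\eta-\eta^2$ and then $-(\eta+\eta^2)$. Taking expectations and using Lemma 2, (6) and the monotonicity of $\varrho$, we obtain
$$\frac{1-\eta}{1+\eta}\varrho\big((1+\eta)^2t\big)-Ke_t(\eta)\le\mathbb E\Delta(\hat x_t)\le\frac{1+\eta}{1-\eta}\varrho\big((1-\eta)^2t\big)+Ke_t(\eta), \tag{7}$$
where
$$e_t(\eta)=\frac{nBL\ell_t}{\eta^3t}\min\left\{1,\frac{\kappa n\ell_t}{\eta^4t}+\frac{\kappa\sigma}{B\sqrt t}\right\}.$$

**Step 3: proof of Theorem 2.** By monotonicity, $\sum_{t\le T}\varrho(\lambda t)$ is at most $\mathcal G(T)/\lambda$ when $\lambda\le1$. It is at least $\mathcal G(T)/\lambda-BL$ when $\lambda\ge1$.

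Sum (7) with $\eta=\varepsilon/10$. The factors multiplying $\mathcal G(T)$ satisfy
$$\frac{1+\eta}{(1-\eta)^3}\le1+\varepsilon,\qquad \frac{1-\eta}{(1+\eta)^3}\ge1-\varepsilon.$$
Finally, $\sum_{t\le T}\ell_t/t\le\ln^2(eT)$. ∎

**Step 4: proof of Theorem 1.** To keep the coefficient of $\ln T$ exact, we let the parameter in (7) decrease with time. Put
$$\eta=\frac{\varepsilon}{216},\qquad t_0=\frac{\sigma^2}{\alpha^2\beta^2},\qquad t_*=t_0+\frac{\kappa n}{\eta^4},\qquad \eta_t=\eta\min\{1,(t_*/t)^{1/8}\}.$$

*Error terms.* For $t\le t_*$, we have $e_t(\eta_t)\le nBL\ell_t/(\eta^3t)$. For $t>t_*$, the identity $\kappa\sigma/B=4\sqrt{t_0}$ shows that the minimum in $e_t(\eta_t)$ is at most $5\ell_t(t_*/t)^{1/2}$. Therefore
$$e_t(\eta_t)\le\frac{5nBL\ell_t^2}{\eta^3t}\left(\frac{t_*}{t}\right)^{1/8}\qquad(t>t_*).$$
Since $t_0\le\kappa^2$, it follows that
$$\sum_{t\ge1}e_t(\eta_t)\le K\frac{nBL}{\eta^3}\ln^2(et_*)\le K\frac{nBL}{\varepsilon^3}\ln^2\frac{3\kappa n}{\varepsilon}. \tag{8}$$

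*Main terms.* Let $u_t=(1-\eta_t)^2t$ and $u_0=0$. Because $\eta_t$ is nonincreasing, $u_t-u_{t-1}\ge(1-\eta_t)^2$. We also have $t/4\le u_t\le t$ and $\frac{1+\eta_t}{1-\eta_t}\le(1-\eta_t)^2+6\eta_t$. Hence
$$\sum_{t\le T}\frac{1+\eta_t}{1-\eta_t}\varrho(u_t)\le\mathcal G(T)+6\sum_{t\ge1}\eta_t\varrho(t/4). \tag{9}$$

Let $W$ be a standard exponential variable, so that $\eta_t=\eta\,\mathbb P(t\le t_*e^{8W})$. For every $y>0$, we have $\sum_{t\le y}\varrho(t/4)\le4\mathcal G(y)$. By Lemma 1, the last term of (9) is therefore at most
$$24\eta\,\mathbb E\mathcal G(t_*e^{8W})\le24\eta\,\frac{\sigma^2}{2\alpha}\left(\ln\frac{t_*}{t_0}+8+\frac L\beta\right)\le\frac{48nBL}{\eta^3}+\varepsilon\frac{\sigma^2L}{2\alpha\beta}. \tag{10}$$
The last step uses $\ln(t_*/t_0)\le\kappa n/(\eta^4t_0)$ and $\beta\le L$. Combining (7)–(10) with $\mathcal G(T)\le\mathcal M$ proves the theorem. ∎

## 4. Lower Bound

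In this section the problem is the linear-cost newsvendor on $[0,L]$, with $B$ and $\sigma$ as in (5). Let $m=\min\{h,b\}$. Write $\mathcal R^*(T)=\inf_\pi\sup_F\mathcal R^\pi(T)$, where $F$ ranges over the demand distributions on $[0,L]$ for which $C$ is $(\alpha,\beta)$-locally strongly convex. The policy may know all the parameters.

**Theorem 3.**

*(a) Along any sequence of parameters $(h,b,\alpha,\beta,L,T)$ with $\alpha\beta/m\to0$ and $\tau\to\infty$,*
$$\mathcal R^*(T)\ge(1-o(1))\mathcal M.$$

*(b) For fixed parameters with $\alpha\beta<m$ and $\beta<L/2$,*
$$\liminf_{T\to\infty}\frac{\mathcal R^*(T)}{\ln T}\ge\frac{\sigma^2}{2\alpha}.$$

Part (a) puts no restriction on $L/\beta\ge1$, so either term of $\mathcal M$ may dominate. Part (b) is a version of the classical efficiency bound for quantiles. It shows that the coefficient of $\ln T$ in Theorem 1 is also exact for fixed parameters.

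**Corollary 1.** *Fix $B\ge\sigma>0$. Let the other parameters vary so that $\tau\to\infty$, $\alpha\beta\to0$ and $n\alpha\beta\ln^2(\alpha\beta)\to0$. Over the instances covered by Theorem 1, the minimax regret and the worst-case regret of SAA both equal $(1+o(1))\mathcal M$.*

*Proof.* For each fixed $\varepsilon$, the remainder in Theorem 1 is $o(\sigma^2L/(\alpha\beta))$. For the lower bound, apply Theorem 3(a) with $b=B$ and $h=\sigma^2/B$, placing $[0,L]$ on a coordinate axis of $\mathbb R^n$. ∎

### 4.1 Main Idea and Hard Instances

Separate lower bounds for the two terms of $\mathcal M$ give only their maximum. To obtain the sum, we place two short curved regions at the ends of a long linear region. The policy must decide which end contains the optimum, and it must also locate the optimum there. The two errors accrue on disjoint intervals, so their costs add.

As in Lyu et al. (2024), the unknown parameter moves probability across a region of low density, and the estimation error is bounded by the van Trees inequality. The use of that inequality for the newsvendor goes back to Besbes and Muharremoglu (2013).

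Fix $A\in(0,L]$, $q<1$ and a nondecreasing right-continuous function $\gamma$ on $[0,A)$. For $\theta$ with $\sup|\gamma|+|\theta|\le qm$, let $P_\theta$ be the distribution on $[0,A]$ with
$$F_\theta(x)=\frac{b+\gamma(x)-\theta}{h+b}\qquad(0\le x<A). \tag{11}$$
The right derivative of the expected cost is $(h+b)F_\theta-b$. It equals $\gamma-\theta$ on $[0,A)$ and $h$ from $A$ onward.

Only the atoms at $0$ and $A$ depend on $\theta$. Thus $dP_{\theta'}/dP_\theta=1+(\theta'-\theta)S_\theta$, where
$$S_\theta(0)=\frac{-1}{b+\gamma(0)-\theta},\qquad S_\theta(A)=\frac1{h-\gamma(A-)+\theta},$$
and $S_\theta=0$ elsewhere. Direct calculation gives
$$\mathbb E_\theta S_\theta=0,\qquad |S_\theta|\le\frac1{(1-q)m},\qquad \frac1{(1+q)\sigma^2}\le I(\theta):=\mathbb E_\theta S_\theta^2\le\frac1{(1-q)\sigma^2}. \tag{12}$$

### 4.2 Proof of Theorem 3

We prove (a) here and (b) in Section EC.3. Fix $\epsilon\in(0,1)$ and put
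$$\delta=\frac{\alpha\beta}m,\qquad w=\min\{3\beta,L/2\},\qquad \mu=\frac{\alpha w}3\in\left[\frac{\alpha\beta}6,\alpha\beta\right].$$
Use (11) with $A=L$, $q=5\delta$ and
$$\gamma(x)=\alpha(x-L+w)^+-\alpha(w-x)^+.$$
Draw $\theta=\pm\vartheta$ with a uniform sign, where $\vartheta$ independently has the squared-sine prior of Section EC.1 on $[\mu,(1+\epsilon)\mu]$.

The optimum is $L-w+\vartheta/\alpha$ or $w-\vartheta/\alpha$, according to the sign. It lies in the middle third of $[L-w,L]$ or of $[0,w]$. If $w=3\beta$, Definition 1 therefore holds. Otherwise $w=L/2$, and $C$ is globally $\alpha$-strongly convex.

Let $J=[w,L-w]$, so that $|J|=(L-6\beta)^+$. Let $f(x)$ be the fraction of $J$ lying to the left of $x$, with $f=0$ if $|J|=0$. Let $\Pi_+$ and $\Pi_-$ be the projections onto $[L-w,L]$ and $[0,w]$. Integrating $|\gamma-\theta|$ between $x$ and the optimum gives
$$\begin{aligned}\Delta_{\vartheta}(x)&\ge\vartheta|J|(1-f(x))+\tfrac\alpha2(\Pi_+x-x^*_{\vartheta})^2,\\ \Delta_{-\vartheta}(x)&\ge\vartheta|J|f(x)+\tfrac\alpha2(\Pi_-x-x^*_{-\vartheta})^2.\end{aligned} \tag{13}$$

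**The estimation term.** Condition on the sign, and let $N=4\pi^2\sigma^2/(\epsilon\mu)^2$. Eventually $1\le N\le KT/(\epsilon^2\tau)$. By the van Trees inequality and (12), the squared terms in (13) contribute at least
$$\frac{(1-5\delta)\sigma^2}{2\alpha}\sum_{t\le T}\frac1{t+N}\ge\frac{(1-5\delta)\sigma^2}{2\alpha}\ln\left(1+\frac T{N+1}\right)\ge(1-o(1))\frac{\sigma^2}{2\alpha}\ln\tau.$$

**The testing term.** Now condition on $\vartheta$. The number $f(x_t^\pi)$ is a randomized test between $P_\vartheta$ and $P_{-\vartheta}$. The other terms in (13) therefore contribute at least $\vartheta|J|\sum_{t\le T}\mathrm{err}_t$, where $\mathrm{err}_t$ is the average error of the likelihood ratio test with $t$ samples.

The log-likelihood ratio of one sample is
$$\Lambda=\ln\frac{1+\vartheta S_0}{1-\vartheta S_0}=2\vartheta S_0+O(|\vartheta S_0|^3),\qquad |\vartheta S_0|=O(\delta).$$
By (12), under $P_{\pm\vartheta}$ it has mean $\pm2(1+O(\delta))\vartheta^2/\sigma^2$ and variance $4(1+O(\delta))\vartheta^2/\sigma^2$.

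Suppose that $t\vartheta^2/\sigma^2\to s\in(0,\infty)$. Since $|\Lambda|=O(\delta)\to0$, Lindeberg's theorem shows that the sum of $t$ copies converges to $N(\pm2s,4s)$. Hence $\mathrm{err}_t\to\Phi(-\sqrt s)$, where $\Phi$ is the standard normal distribution function.

We have $\vartheta/\sigma\to0$ and $T\vartheta^2/\sigma^2\ge\tau/36\to\infty$. Fatou's lemma then gives
$$\frac{\vartheta^2}{\sigma^2}\sum_{t\le T}\mathrm{err}_t=\int_0^{T\vartheta^2/\sigma^2}\mathrm{err}_{\lceil s\sigma^2/\vartheta^2\rceil}\,ds\ge\int_0^\infty\Phi(-\sqrt s)\,ds-o(1)=\frac12-o(1).$$
This holds for every choice of $\vartheta$ along the sequence, so it is uniform in $\vartheta$.

Adding the two contributions, every policy has Bayes regret at least
$$(1-o(1))\frac{\sigma^2}{2\alpha}\left(\ln\tau+\frac{(L/\beta-6)^+}{1+\epsilon}\right).$$
Since $\ln\tau\to\infty$ and $\epsilon$ is arbitrary, part (a) follows. ∎

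## 5. Extension and Discussion

The proofs for this section are in Section EC.4.

### 5.1 Extension to Arbitrary Gradient Growth

Under $\psi$-growth, Theorem 2 and Lemma 1 give, in every dimension,
$$\mathcal R^{\rm SAA}(T)\le(1+\varepsilon)\Gamma_\psi(T)+K\varepsilon^{-3}nBL\ln^2(eT).$$
In one dimension the logarithms can be removed, and $\Gamma_\psi$ is the minimax order for every profile $\psi$.

**Theorem 4.**

*(a) If $n=1$, Assumption 1 holds and $C$ has $\psi$-growth, then $\mathcal R^{\rm SAA}(T)\le2\Gamma_\psi(T)+2BL$.*

*(b) Consider the linear-cost newsvendor on $[0,L]$, and suppose that $\max\{\psi(L),\sigma/\sqrt T\}\le m/12$. Over demand distributions with $\psi$-growth, the minimax regret and the worst-case regret of SAA both lie between $2^{-14}\Gamma_\psi(T)$ and $\frac73\Gamma_\psi(T)$.*

In one dimension, the $(\alpha,\beta,\zeta)$-condition of Lyu et al. (2024), read with subgradients, is $\psi$-growth with $\psi(r)=(\alpha\min\{r,\beta\})^{\zeta+1}$. Let $\beta\le L/2$ and $\nu=(\alpha\beta)^{\zeta+1}$. Integration gives
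$$\Gamma_\psi(T)=\begin{cases}\dfrac{\sigma L\sqrt T}2,&T\le\sigma^2/\nu^2,\\[8pt] \dfrac{\sigma^2L}{2\nu}+\dfrac{\sigma^2\beta}{\nu}\cdot\dfrac{\zeta+1}{\zeta}\left[\left(\dfrac{\nu^2T}{\sigma^2}\right)^{\frac{\zeta}{2\zeta+2}}-1\right],&T>\sigma^2/\nu^2.\end{cases}$$
In the range of part (b), this gives the joint dependence on $\alpha,\beta,\zeta,T$ that they ask for. The second expression tends to $\mathcal M$ as $\zeta\to0$.

### 5.2 Relaxation of the Boundedness Assumptions

**Theorem 5.** *Let $\mathcal X\subseteq\mathbb R$ be any closed interval. Suppose each $c(\cdot,d)$ is convex and continuous, each $c(x,D)$ is integrable, and $x^*$ and $\hat x_t$ exist. Let $g(x)$ and $v(x)$ be the mean and variance of the right derivative $c'(x,D)$. Then*
$$\mathcal R^{\rm SAA}(T)\le\int_{\{x\in\mathcal X:\,g(x)\ne0\}}\min\left\{T|g(x)|,\frac{v(x)}{|g(x)|}\right\}dx. \tag{14}$$
*In particular, for the linear-cost newsvendor on $[0,\infty)$ with $\mathbb ED<\infty$ and $(\alpha,\beta)$-local strong convexity,*
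$$\mathcal R^{\rm SAA}(T)\le\frac{(h+b)^2}{4\alpha}\left(2+\ln^+\frac{4\alpha^2\beta^2T}{(h+b)^2}\right)+\frac{(h+b)^2\,\mathbb ED}{\alpha\beta}.$$

The bound of Lyu et al. (2024) for unbounded demand has an extra factor $\ln(1/(\alpha\beta))$ in the last term.

## 6. Conclusion

Under local strong convexity, SAA attains the best possible constant in both the long-run term and the transient term of the regret. Neither constant depends on the dimension. We do not know whether the logarithmic factor in the remainder of Theorem 1 is needed. For general growth profiles we have found the minimax regret only up to universal constants, and the exact constants remain open.

# E-Companion

## EC.1 Technical Tools

**Bernstein's inequality** (Boucheron et al. 2013, Theorem 2.10). Let $X_1,\dots,X_t$ be i.i.d. in $[0,H]$ with variance at most $v$. With probability at least $1-2e^{-u}$, their average is within $\sqrt{2vu/t}+Hu/(3t)$ of its mean.

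**Zhai's central limit theorem** (Zhai 2018, Theorem 1.1). Let $X_1,\dots,X_t$ be centered i.i.d. vectors in $\mathbb R^n$ with covariance $\Sigma$ and $\|X_i\|\le H$. The quadratic Wasserstein distance between $t^{-1/2}\sum_iX_i$ and $N(0,\Sigma)$ is at most $5\sqrt nH(1+\ln t)/\sqrt t$.

**The van Trees inequality** (Gill and Levit 1995). Consider a dominated family whose densities are absolutely continuous in $\theta$, with mean-zero score and Fisher information $I(\theta)$. Give $\theta$ the squared-sine prior $(2/l)\sin^2(\pi(\theta-\theta_1)/l)$ on $[\theta_1,\theta_1+l]$. For an absolutely continuous function $\varphi$ and any estimator $\hat\varphi$ based on $t$ samples,
$$\mathbb E(\hat\varphi-\varphi(\theta))^2\ge\frac{(\mathbb E\varphi'(\theta))^2}{t\,\mathbb EI(\theta)+4\pi^2/l^2}.$$
Our families have densities that are affine in $\theta$ and have a common support, so these conditions hold.

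**Daley's inequality** (Daley 1980). A random walk with i.i.d. steps $X_i$ of positive mean and finite variance spends an expected time at most $\mathbb EX_1^2/(\mathbb EX_1)^2$ in $(-\infty,0]$, counting time zero. Equivalently,
$$\sum_{t\ge1}\mathbb P(X_1+\dots+X_t\le0)\le\frac{\operatorname{Var}X_1}{(\mathbb EX_1)^2}.$$

## EC.2 Omitted Proofs in Section 3

Throughout, $x^*=0$.

**Proof of Lemma 1.** Fix $z\ne0$ and $0<r<a(z)$, and let $x$ attain $p_z(r)$. For $y\in\mathcal X$, put $r'=\langle z,y\rangle^+/\|z\|$. Since $p_z$ is convex and $g_z\ge0$,
$$\Delta(y)\ge p_z(r')\ge p_z(r)+g_z(r)(r'-r)\ge\Delta(x)+g_z(r)\frac{\langle z,y-x\rangle}{\|z\|}.$$
So $g_z(r)z/\|z\|$ is a subgradient of $C$ at $x$. As $\|x\|\ge r$, we get $g_z(r)\ge\psi(r)$.

The integrand defining $\mathcal G(T)$ is therefore at most
$$k_Z(r)=\min\{\|Z\|\sqrt T,\ \|Z\|^2/\psi(r)\}.$$
This function is nonincreasing in $r$, so its integral is concave in the upper limit. Also $k_{-Z}=k_Z$ and $a(Z)+a(-Z)\le L$. By the symmetry of $Z$,
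$$\mathcal G(T)\le\frac12\mathbb E\left[\int_0^{a(Z)}k_Z+\int_0^{a(-Z)}k_Z\right]\le\int_0^{L/2}\mathbb Ek_Z(r)\,dr\le\Gamma_\psi(T),$$
where the last step uses $\mathbb E\|Z\|^2\le\sigma^2$.

For $\psi(r)=\alpha\min\{r,\beta\}$, let $k$ be the integrand of $\Gamma_\psi$. It is nonincreasing and constant beyond $\beta$, so
$$\Gamma_\psi(T)\le\int_0^\beta(k(r)-k(\beta))\,dr+\frac L2k(\beta).$$
The integral equals $\frac{\sigma^2}{2\alpha}\ln^+\tau$, and $k(\beta)\le\sigma^2/(\alpha\beta)$. ∎

**Proof of Lemma 2.** For $y\ge0$,
$$\Delta(x)\le2y\|x\|\quad\Longrightarrow\quad\|x\|\le L\min\{1,\kappa y/B\}. \tag{15}$$
This follows from (3) when $\kappa<\infty$, and is trivial otherwise.

*First bound.* Assumption 1 gives $0\le\phi(x,d)\le2B\|x\|$ and $\mathbb E\phi(x,D)\le\Delta(x)$. Thus $\operatorname{Var}\phi(x,D)\le2B\|x\|\Delta(x)$.

Take an $(L/t^2)$-net of $\mathcal X$, contained in $\mathcal X$, with at most $(3t^2)^n$ points. Let $U$ be the least $u\ge1$ such that every point of the net satisfies
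$$|\xi_t(x)|\le2\sqrt{\frac{B\|x\|\Delta(x)u}t}+\frac{2B\|x\|u}{3t}.$$
Bernstein's inequality gives $\mathbb P(U>u)\le2(3t^2)^ne^{-u}$. Hence $\mathbb EU^2\le Kn^2\ell_t^2$.

Put $y=3BU/(\epsilon t)$. By the arithmetic–geometric mean inequality, $|\xi_t(x)|\le\frac\epsilon2\Delta(x)+y\|x\|$ on the net. Since $\xi_t$ is $4B$-Lipschitz and $\Delta$ is $B$-Lipschitz,
$$Y\le\sup_x\left\{y\|x\|-\frac\epsilon2\Delta(x)\right\}+\frac{(5B+y)L}{t^2}.$$
By (15), the supremum is at most $yL\min\{1,\kappa y/(\epsilon B)\}$. Since $y\ge3B/t$, the last term is at most $3yL/t$, and $1/t\le\min\{1,\kappa y/(\epsilon B)\}$. Therefore
$$Y\le4L\min\{y,\ \kappa y^2/(\epsilon B)\}.$$
Taking expectations proves the first bound.

*Second bound.* Since $M(s,v)\ge0$ and $s\ge1/2$, a maximizer $x$ satisfies $\Delta(x)\le2\|v\|\|x\|$. By (15),
$$|M(s,v)-M(s,v')|\le L\min\left\{1,\frac{\kappa(\|v\|+\|v'\|)}B\right\}\|v-v'\|.$$
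Zhai's theorem with $H=2B$ gives a coupling in which $V_t-Z/\sqrt t$ has $L^2$ norm at most $10\sqrt nB\ell_t/t$. Both $V_t$ and $Z/\sqrt t$ have $L^2$ norm at most $\sigma/\sqrt t$. The Cauchy–Schwarz inequality completes the proof. ∎

## EC.3 Omitted Proof in Section 4

**Proof of Theorem 3(b).** Choose $\alpha'>\alpha$ and $\beta'\in(\beta,L/2)$ with $\alpha'\beta'<m$. Let $P_0$ have density $\alpha'/(h+b)$ on $Q=[L/2-\beta',L/2+\beta']$. Put the remaining mass at $0$ and $L$ so that $F_0(L/2)=b/(h+b)$. Obtain $P_\theta$ by multiplying $P_0$ by $1-\theta/b$ to the left of $L/2$ and by $1+\theta/h$ to the right.

Let $|\theta|\le\theta_0$ with $\theta_0$ small. Since $C_\theta'(L/2)=-\theta$, the optimum satisfies
$$x_\theta^*-\frac L2=\frac{\theta}{\alpha'(1+\theta/h)}\quad(\theta\ge0),\qquad x_\theta^*-\frac L2=\frac{\theta}{\alpha'(1-\theta/b)}\quad(\theta<0).$$
The cost $C_\theta$ is $\alpha$-strongly convex on $Q$, which contains the $\beta$-neighborhood of $x_\theta^*$. In particular, $\Delta_\theta(x)\ge\frac\alpha2(\Pi_Qx-x^*_\theta)^2$, where $\Pi_Q$ is the projection onto $Q$.

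As $\theta\to0$, we have $dx_\theta^*/d\theta\to1/\alpha'$ and
$$I(\theta)=\frac1{h+b}\left(\frac1{b-\theta}+\frac1{h+\theta}\right)\to\frac1{\sigma^2}.$$
Apply the van Trees inequality on $[-\theta_0,\theta_0]$ and sum over $t$. Letting $T\to\infty$ and then $\theta_0\to0$ gives $\liminf\mathcal R^*(T)/\ln T\ge\alpha\sigma^2/(2\alpha'^2)$. Finally, let $\alpha'\downarrow\alpha$. ∎

## EC.4 Omitted Proofs in Section 5

**Proof of Theorem 5.** We use the integral representation that Lin et al. (2022) and Chen and Ma (2024) use for linear costs:
$$\mathbb E\Delta(\hat x_t)=\int_{\mathcal X}|g(x)|\,\mathbb P(x\text{ lies strictly between }x^*\text{ and }\hat x_t)\,dx.$$
If $x^*<x<\hat x_t$, convexity gives $g(x)\ge0$ and $\sum_{i\le t}c'(x,d_i)\le0$. If $\hat x_t<x<x^*$, both signs are reversed. When $g(x)\ne0$, Daley's inequality shows that these probabilities sum over $t\le T$ to at most $\min\{T,v(x)/g(x)^2\}$. This proves (14).

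For the newsvendor, $v=(h+b)^2F(1-F)$. Let $r=|x-x^*|$ and $s=(h+b)/2$, so that $v\le s^2$.

- Where $r\le\beta$, the integrand is at most $\min\{s\sqrt T,s^2/(\alpha r)\}$. This region contributes at most $\frac{s^2}\alpha\left(2+\ln^+(\alpha^2\beta^2T/s^2)\right)$.
- Where $r>\beta$, we have $|g|\ge\alpha\beta$. Since $\int_0^\infty F(1-F)\le\mathbb ED$, this region contributes at most $(h+b)^2\mathbb ED/(\alpha\beta)$. ∎

**Proof of Theorem 4(a).** For interior $x>x^*$, we have $c'(x,D)\ge G$ and $g(x)\ge\mathbb EG\ge0$. Also $c'(x,D)^2-G^2\le2B(c'(x,D)-G)$. It follows that $v(x)\le\sigma^2+2B|g(x)|$. The same bound holds for $x<x^*$ by symmetry.

The integrand in (14) is therefore at most $\min\{\sigma\sqrt T,\sigma^2/\psi(|x-x^*|)\}+2B$. Its integral is largest when $x^*$ is the midpoint of $\mathcal X$, where it equals $2\Gamma_\psi(T)+2BL$. ∎

**Proof of Theorem 4(b).** Let $\bar\psi=\max\{\psi,\sigma/\sqrt T\}$, so that $\Gamma_\psi(T)=\sigma^2\int_0^{L/2}dr/\bar\psi(r)$. Since $\bar\psi\le m/12$ and $\sigma^2=mB$, we have $\Gamma_\psi(T)\ge6BL$. The upper bound follows from (a). For the lower bound, we apply Assouad's method to a nested family of intervals.

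*Scales.* Let $l_1=L/4$ and $u_k=\bar\psi(l_k)$. Given $l_k$, let $l_{k+1}$ be the largest number of the form $L4^{-j}$ at which $\bar\psi\le u_k/4$. Since $\bar\psi\ge\sigma/\sqrt T$, this process stops at some index $N$. Put $l_{N+1}=0$.

Split $(0,L]$ into the intervals $(L4^{-j},L4^{1-j}]$, and group them according to the $k$ for which $l_{k+1}<L4^{-j}\le l_k$. Group $k$ has total length at most $4l_k$, and $\bar\psi>u_k/4$ on it. Hence
$$\Gamma_\psi(T)\le16\sigma^2\sum_{k\le N}\frac{l_k}{u_k}. \tag{16}$$

*Instances.* Let $Q_\emptyset=[0,l_1]$. For a sign string $p$ of length $k-1<N$, the interval $Q_p$ has length $l_k$. Let $Q_{p-}$ and $Q_{p+}$ be its leftmost and rightmost closed subintervals of length $l_{k+1}$. Let $J_p$ be the gap between them, closed on the left and open on the right. Then $|J_p|\ge l_k/2$, and the gaps partition $[0,l_1)$.

For every string $p$, put $\theta_p=2\sum_ip_iu_i$. Define $\gamma=\theta_p$ on $J_p$. For each $\omega\in\{-1,1\}^N$, use (11) with $A=l_1$ and $\theta=\theta_\omega$. We may take $q=1/2$, since $|\theta_p|\le8u_1/3$.

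If $p$ has length $k-1$ and $p'$ strictly extends $p$, then
$$p'_k(\theta_{p'}-\theta_p)\ge2u_k-2\sum_{i>k}u_i\ge u_k. \tag{17}$$
Hence $\gamma$ is nondecreasing, and the optimum under $\omega$ is the single point of $Q_\omega$.

To check growth, consider any gap $J_{p'}$. Let $p$, of length $k-1$, be the longest common prefix of $p'$ and $\omega$. The gap and the optimum both lie in $Q_p$, which has length $l_k$. By (17), the slope on the gap has magnitude at least $u_k\ge\psi(l_k)$. Beyond $l_1$, the slope is $h\ge\psi(L)$. Every subgradient at a point is at least as large in magnitude as the adjacent slope on the side of the optimum. So every instance has $\psi$-growth.

*Regret.* Draw $\omega$ uniformly. The regret of a decision is the integral of the absolute slope between that decision and the optimum. The gaps $J_{\omega_1\dots\omega_{k-1}}$, $k\le N$, are disjoint, so their contributions add.

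Fix $k$ and all signs other than $\omega_k$. As in (13), gap $k$ contributes at least $u_kl_k/2$ times the error of a randomized test for $\omega_k$. Flipping this sign changes $\theta$ by $4u_k$. By (12), the one-sample $\chi^2$ divergence is at most $32u_k^2/\sigma^2$, and so is the Kullback–Leibler divergence. By Pinsker's inequality, the average testing error is at least $1/4$ whenever $t\le\sigma^2/(64u_k^2)$.

Since $\sigma/\sqrt T\le u_k\le\sigma/12$, at least $\sigma^2/(128u_k^2)$ periods $t\le T$ satisfy this condition. The Bayes regret is therefore at least
$$\sum_{k\le N}\frac{u_kl_k}2\cdot\frac14\cdot\frac{\sigma^2}{128u_k^2}=\frac{\sigma^2}{1024}\sum_{k\le N}\frac{l_k}{u_k}\ge2^{-14}\Gamma_\psi(T),$$
where the last step is (16). ∎
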